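\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{frontmatter}

\title{Beyond clipping bias: a sharp threshold for sufficient decrease in clipped mini-batch algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Controlled mini-batch algorithms rest on a sufficient decrease condition along the direction produced by an epoch. The recent F-CMA also clips the batch gradients, after which that direction may increase the objective. We ask whether some other function decreases sufficiently along it. For strongly convex batch losses on $\R^n$ with condition number at most $\kappa$, the answer has a sharp threshold. If $n\le2$ or $\kappa<5+4\sqrt2$, we construct such a function, although the clipped field is in general neither a gradient nor monotone, and we deduce that clipped reshuffling approaches the zeros of this field. If $n\ge3$ and $\kappa>5+4\sqrt2$, there are least-squares problems with no such function, on which the iterates circle forever as the learning rate vanishes. More generally, clipping can reproduce every smooth $m$-dimensional dynamical system if and only if $m<n$ and $m<(\kappa+3)^2/(8\kappa+8)$.
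\end{abstract}

\begin{keyword}
gradient clipping \sep random reshuffling \sep sufficient decrease \sep dynamical systems
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Gradient clipping has become a routine part of mini-batch training, because it bounds every update at almost no cost. In this work, we study its effect on random reshuffling (RR) for the minimization over $\R^n$ of a sum of batch losses,
\begin{equation}
f(w)=\sum_{i=1}^P f_i(w).
\end{equation}

Our starting point is the Fast-Controlled Mini-batch Algorithm (F-CMA) of Coppola, Papa, Amerini and Palagi \cite{fcma}. An epoch with learning rate $\zeta$ produces a direction $d$. When the safeguards of F-CMA are activated, the learning rate is cut if $\|d\|\le\tau\zeta$. Otherwise a line-search, guided by an arbitrary coercive model $\psi$, looks for a step $\alpha$ that lowers $f$ by $\gamma\alpha\|d\|^2$. The analysis assumes bounded gradients, and clipping is proposed as the way to enforce the bound.

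Active clipping, however, changes the direction. With threshold $c>0$, as $\zeta\to0$ the direction tends to $-G(w)$, where
\begin{equation}\label{eq:G}
G(w)=\sum_{i=1}^P\clip(\nabla f_i(w)),\qquad \clip(g)=\min\Big\{1,\frac{c}{\|g\|}\Big\}\,g .
\end{equation}
The zeros of $G$ need not be stationary for $f$ \cite{chen,koloskova}, so $f$ is the wrong function to test. The free model in F-CMA suggests asking whether there is a right one.

We call a continuous coercive $\psi$ a \emph{merit function} if there are $\gamma,\tau,\bar\alpha>0$ such that, for every point $w$, every order of the batches and every $\zeta>0$, the clipped epoch direction satisfies
\begin{equation}\label{eq:merit}
\|d\|>\tau\zeta\quad\Longrightarrow\quad
\psi(w+\alpha d)\le\psi(w)-\gamma\alpha\|d\|^2\quad\text{for all }\alpha\in[0,\bar\alpha].
\end{equation}
\emph{Does clipped reshuffling have a merit function?} We answer this question for strongly convex batches with condition number at most $\kappa$. The answer is governed by
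\begin{equation}\label{eq:D}
D(\kappa)=1+\frac{(\kappa-1)^2}{8(\kappa+1)}=\frac{(\kappa+3)^2}{8(\kappa+1)},
\end{equation}
which increases with $\kappa\ge1$ and equals $2$ at $\kappa_*=5+4\sqrt2\approx10.66$. Our contributions are the following.
\begin{itemize}
\item We construct a merit function whenever $n\le2$ or $\kappa<\kappa_*$, for every number of batches and every clipping threshold (Proposition \ref{prop:decrease}).
\item We deduce that $G(w^k)\to0$ for every sequence of orders, and that $T$ epochs give $\min_k\|G(w^k)\|^2=O(T^{-2/3})$ (Proposition \ref{prop:convergence}).
\item We show that both restrictions are sharp. For $n\ge3$ and $\kappa>\kappa_*$, an open set of least-squares problems has no merit function, and the iterates can circle forever (Proposition \ref{prop:cycle}).
\item We prove that clipping can reproduce all smooth $m$-dimensional dynamics exactly when $m<\min\{n,D(\kappa)\}$ (Proposition \ref{prop:universal}).
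\end{itemize}
Section \ref{sec:related} reviews earlier work, and Section \ref{sec:main} contains the positive results. Section \ref{sec:setup} introduces a family of losses, which Section \ref{sec:beyond} uses to prove sharpness.

\section{Related Work}
\label{sec:related}

We group the closest literature into three parts.

\textbf{Reshuffling methods.} Without clipping, RR attains a squared gradient norm of $O(T^{-2/3})$ on smooth sums \cite{mishchenko}. Its gradients tend to zero for small learning rates with $\sum_k\zeta^k=\infty$ and $\sum_k(\zeta^k)^3<\infty$ \cite{lmq}. The controlled algorithms of \cite{cma,fcma} replace a fixed schedule by tests of the form \eqref{eq:merit}. In all these works progress is measured on $f$.

\textbf{Clipped methods.} Clipped incremental methods are studied in \cite{qian}, and clipped SGD on high-dimensional least squares in \cite{marshall}. The bias of clipping is exhibited in \cite{chen}. Koloskova et al.\ \cite{koloskova} bound it tightly, with lower bounds given by displaced fixed points; see \cite{shulgin} for quantile clipping. The bias can be countered by growing thresholds \cite{mai} or by extra memory \cite{uclip,clip21}. Closest to our question, Song et al.\ \cite{song} show that for convex generalized linear models the per-sample clipped field is the gradient of a Huberized loss. They also show that, outside that class, it need not be a gradient.

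\textbf{Dynamical systems methods.} That area contraction excludes cycles goes back to Bendixson. Smith \cite{smith} and Li and Muldowney \cite{limul} proved convergence theorems for area-contracting $C^1$ flows in any dimension, using Pugh's closing lemma. We borrow their criterion. Since our field is only Lipschitz and we want rates, we replace the closing lemma by an explicit potential, built from the classical homotopy formula for differential forms. Placing arbitrary dynamics on an attracting invariant slice is an idea of Smale \cite{smale}, who used it for competing species.

In summary, the size of the clipping bias is well understood. To our knowledge, earlier work does not determine whether the iterates settle at all when the clipped field of a convex problem is not a gradient.

\section{Clipped Mini-batch Algorithm}
\label{sec:main}

In this section, we construct the merit function and derive convergence from it.

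\subsection{Initial assumptions}

The batches and the threshold $c>0$ are fixed. We consider
\begin{equation}\label{eq:iteration}
w^{k+1}=w^k+\alpha^kd^k,
\end{equation}
where $d^k$ is returned by Algorithm \ref{alg:rr} from $(w^k,\zeta^k)$. Plain clipped RR is the case $\alpha^k=\zeta^k$. The order may change arbitrarily between epochs, so all our statements are deterministic.

\begin{algorithm}[h]
\caption{\texttt{Clipped reshuffling epoch}}\label{alg:rr}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $w$, $\zeta$, a permutation $(h_1,\dots,h_P)$
\STATE Set $\widetilde w_0=w$
\FOR{$i=1,\dots,P$}
\STATE $\tilde d_i=-\clip(\nabla f_{h_i}(\widetilde w_{i-1}))$ and $\widetilde w_i=\widetilde w_{i-1}+\zeta\tilde d_i$
\ENDFOR
\STATE \textbf{Output}: $d=\sum_{i=1}^P\tilde d_i$
\end{algorithmic}
\end{algorithm}

The following assumption is in force throughout.

\begin{assumption}[Conditioning of the batches]\label{ass}
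Each $f_i$ is differentiable and $\mu_i$-strongly convex for some $\mu_i>0$, and $\nabla f_i$ is $\kappa\mu_i$-Lipschitz.
\end{assumption}

The scales $\mu_i$ and the minimizers of the batches are unrestricted. We write $L=\kappa\sum_i\mu_i$ and $D=D(\kappa)$, and we denote by $\varphi_t$ the flow of $\dot w=-G(w)$. The first proposition relates the epoch to this flow.

\begin{proposition}[Limit of the direction]\label{prop:direction}
The field $G$ is $L$-Lipschitz. Both $\|G(w)\|$ and $\|d\|$ are at most $Pc$, and
\[
\|d+G(w)\|\le LPc\,\zeta .
\]
\end{proposition}
\begin{proof}
The map $\clip$ is the projection onto the ball of radius $c$, so it is nonexpansive and bounded by $c$. Hence $\|\widetilde w_{i-1}-w\|\le Pc\zeta$, and $\|\tilde d_i+\clip(\nabla f_{h_i}(w))\|\le\kappa\mu_{h_i}Pc\zeta$. Summing over the batches gives all the claims.
\end{proof}

For a matrix $J$ and a subspace $E$ with orthonormal basis $v_1,\dots,v_m$, let $\tr_EJ=\sum_lv_l^TJv_l$. These partial traces measure how a flow changes volumes. If $G$ is smooth with Jacobian $J$, and $Y_t$ is the Jacobian of $\varphi_t$ at $w$, Liouville's formula reads
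\begin{equation}\label{eq:liouville}
\frac{d}{dt}\log\|Y_tv_1\wedge\dots\wedge Y_tv_m\|=-\tr_{Y_tE}J(\varphi_t(w)).
\end{equation}
The next lemma explains where $D$ comes from. Matrix norms are operator norms.

\begin{lemma}[Jacobian of the clipped field]\label{lem:jacobian}
Let $\phi_i(w)=\min\{1,c/\|\nabla f_i(w)\|\}$ and $\lambda=\sum_i\phi_i\mu_i>0$. At almost every point, the Jacobian $J$ of $G$ satisfies, for every subspace $E$ of dimension $m\ge1$,
\[
\tr_EJ\ge(m-D)\lambda,\qquad \tr J\ge(n-1)\lambda,\qquad \|J-J^T\|\le\frac{\kappa-1}{2}\lambda .
\]
\end{lemma}
\begin{proof}
It suffices to treat one batch and add the inequalities. The map $\nabla f_i$ is bi-Lipschitz, so the set $\{\|\nabla f_i\|=c\}$ is null. Almost everywhere $f_i$ has a symmetric Hessian $H$ with
\[
\|H-\beta I\|\le\delta,\qquad \beta=\mu_i\frac{\kappa+1}{2},\qquad \delta=\mu_i\frac{\kappa-1}{2}.
\]
Where the batch is not clipped, its contribution is $H$ and the bounds are immediate. Where it is clipped, its contribution is $\phi_i\Pi H$, with $\Pi=I-uu^T$ and $u=\nabla f_i/\|\nabla f_i\|$.

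Choose an orthonormal basis of $E$ with $v_2,\dots,v_m$ orthogonal to $u$. For $l\ge2$ we have $v_l^T\Pi Hv_l=v_l^THv_l\ge\mu_i$. For the first vector, setting $b=\|\Pi v_1\|$,
\begin{equation}\label{eq:extremal}
v_1^T\Pi Hv_1\ge\beta b^2-\delta b\ge-\frac{\delta^2}{4\beta}=-(D-1)\mu_i .
\end{equation}
This proves the first bound. If $E=\R^n$ we can take $v_1=u$, so that $\Pi v_1=0$, which proves the second.

Finally, $\Pi H-H\Pi=qu^T-uq^T$ with $q=\Pi Hu=\Pi(H-\beta I)u$. Since $q\perp u$, this matrix has norm $\|q\|\le\delta$.
\end{proof}

\subsection{The merit function}

For the rest of Section \ref{sec:main}, suppose that $n\le2$ or $\kappa<\kappa_*$. Define
\[
\omega=\frac{\kappa-1}{2}\ \text{ if }n\le2,\qquad
\omega=\frac{\kappa-1}{2(2-D)}\ \text{ if }n\ge3,\qquad K=\sqrt{1+\omega^2}.
\]
By Lemma \ref{lem:jacobian}, almost everywhere
\begin{equation}\label{eq:cone}
\|J-J^T\|\le\omega\,\tr_EJ\qquad\text{for every two-dimensional }E .
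\end{equation}
Thus the rotation of the field is dominated by the rate at which areas shrink. We turn this into a potential in three steps:
\begin{itemize}
\item[i)] we bound the total rotation met along an orbit;
\item[ii)] we use it to correct $G$, orthogonally to itself, into a field with small curl;
\item[iii)] we pass to a limit with no curl.
\end{itemize}

\begin{proposition}[Existence of a potential]\label{prop:potential}
There is a Lipschitz function $\psi:\R^n\to\R$ such that, almost everywhere,
\begin{equation}\label{eq:potential}
\nabla\psi^TG=\|G\|^2,\qquad \|\nabla\psi\|\le K\|G\| .
\end{equation}
\end{proposition}
\begin{proof}
If $n=1$, take a primitive of $G$. Let $n\ge2$. In the first two steps we suppose that $G$ is smooth, bounded and Lipschitz, and satisfies \eqref{eq:cone} everywhere.

\emph{Step i).} Write $J_t=J(\varphi_t(w))$, so that $\dot Y_t=-J_tY_t$. Define the skew-symmetric matrix
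\[
\Omega_T(w)=\int_0^TY_t^T(J_t^T-J_t)Y_t\,dt .
\]
Let $v_1,v_2$ be an orthonormal basis of a plane $E$, and let $A_t=\|Y_tv_1\wedge Y_tv_2\|$. Any skew-symmetric $S$ satisfies $|u^TSv|\le\|S\|\,\|u\wedge v\|$, because $v$ can be replaced by its component orthogonal to $u$. By \eqref{eq:cone} and \eqref{eq:liouville},
\[
|v_1^T\dot\Omega_tv_2|\le\|J_t-J_t^T\|A_t\le\omega\,(\tr_{Y_tE}J_t)\,A_t=-\omega\dot A_t .
\]
Since $A_0=1$, integration gives $|v_1^T\Omega_Tv_2|\le\omega$. Hence $\|\Omega_T\|\le\omega$ for all $T$ and $w$.

\emph{Step ii).} Let $G_t=G(\varphi_t(w))$. It solves $\dot G_t=-J_tG_t$, so $G_t=Y_tG(w)$. We have
\[
\frac{d}{dt}\big(Y_t^TG_t\big)=-Y_t^T(J_t^T+J_t)G_t,\qquad
\nabla_w\|G_t\|^2=2Y_t^TJ_t^TG_t .
\]
The sum of the right-hand sides is $\dot\Omega_tG(w)$. Integrating,
\begin{equation}\label{eq:homotopy}
p_t:=(I+\Omega_t)G=Y_t^TG_t+\nabla_w\int_0^t\|G_s\|^2\,ds .
\end{equation}
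Since $\Omega_tG\perp G$, the first expression gives
\begin{equation}\label{eq:p}
p_t^TG=\|G\|^2,\qquad\|p_t\|\le K\|G\| .
\end{equation}
By the curl of a field we mean its Jacobian minus the transpose. In the second expression of \eqref{eq:homotopy}, the gradient has no curl. The Jacobian of $Y_t^TG_t$ is $Y_t^TJ_tY_t$ plus a combination of the Hessians of the components of $\varphi_t$, and these are symmetric. Therefore
\[
\operatorname{curl}p_t=Y_t^T(J_t-J_t^T)Y_t=-\dot\Omega_t .
\]
The average $\bar p_N=\frac1N\int_0^Np_t\,dt$ still satisfies \eqref{eq:p}. Its curl is $-\Omega_N/N$, which has norm at most $\omega/N$.

\emph{Step iii).} Return to the clipped field $G$, and let $G^N$ be its convolution with a smooth probability density supported in the ball of radius $1/N$. For each $E$, condition \eqref{eq:cone} is convex in $J$, so $G^N$ satisfies it everywhere. Let $\bar p_N$ be the field built in Step ii) from $G^N$.

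These fields are bounded by $KPc$, so a subsequence converges weakly-$*$ in $L^\infty$ to a field $p$. Since $G^N\to G$ uniformly, $p$ satisfies \eqref{eq:p} almost everywhere. Its distributional curl is zero, so $p$ is the gradient of a Lipschitz function on $\R^n$.
\end{proof}

We now check that this potential passes the tests of F-CMA. Given a starting point $w^0$, let $r_0=\max_i\|\nabla f_i(w^0)\|/\mu_i$.

\begin{proposition}[Sufficient decrease]\label{prop:decrease}
For every point, order and learning rate, and for $0\le\alpha\le1/(4KL)$,
\begin{equation}\label{eq:decrease}
\psi(w+\alpha d)\le\psi(w)-\frac{\alpha}{8}\|d\|^2+2\alpha(KLPc\,\zeta)^2 .
\end{equation}
Moreover, $\psi$ is coercive and $\psi(w^0)-\min\psi\le KPc\,r_0$. In particular, $\psi$ is a merit function with $\gamma=1/16$, $\tau=6KLPc$ and $\bar\alpha=1/(4KL)$.
\end{proposition}
\begin{proof}
Fix any vector $d$, and put $e(y)=d+G(y)$. By \eqref{eq:potential}, almost everywhere
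\[
\nabla\psi^Td\le-\|G\|^2+K\|G\|\|e\|\le-\tfrac12\|G\|^2+\tfrac12K^2\|e\|^2\le-\tfrac14\|d\|^2+K^2\|e\|^2 .
\]
The last step uses $\|d\|^2\le2\|G\|^2+2\|e\|^2$ and $K\ge1$. The right-hand side is continuous, so by mollification the inequality can be integrated along every segment. For $0\le t\le1/(4KL)$,
\[
K^2\|e(w+td)\|^2\le2K^2\|e(w)\|^2+2K^2L^2t^2\|d\|^2\le2K^2\|e(w)\|^2+\tfrac18\|d\|^2 .
\]
Together with Proposition \ref{prop:direction}, this proves \eqref{eq:decrease}, and \eqref{eq:merit} follows because $2/36<1/16$.

The choice $d=-G(w)$ gives $\psi(w-\alpha G(w))\le\psi(w)-\alpha\|G(w)\|^2/8$. Since $\psi$ is Lipschitz, it decreases along the flow by at least $\|G\|/8$ per unit length.

Let $r=\|w-w^0\|>r_0$. Assumption \ref{ass} gives
\[
\nabla f_i(w)^T(w-w^0)\ge\mu_ir(r-r_0),\qquad\|\nabla f_i(w)\|\le\mu_i(\kappa r+r_0).
\]
Hence the outward radial component of each clipped gradient is at least
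\[
\min\Big\{\mu_i(r-r_0),\ \frac{c(r-r_0)}{\kappa r+r_0}\Big\}>0 .
\]
For $r\ge r_0+1$, the radial component of $G$ is therefore at least some $c_0>0$. The orbit of such a point reaches the ball of radius $r_0+1$ around $w^0$, and on the way $\psi$ drops by at least $c_0(r-r_0-1)/8$. This proves coercivity.

A minimizer of $\psi$ must be a zero of $G$, so it lies within distance $r_0$ of $w^0$. The last bound follows because $\psi$ is $KPc$-Lipschitz.
\end{proof}

\subsection{Convergence of clipped reshuffling}

With \eqref{eq:decrease} available, the usual descent argument for RR applies. The algorithm never needs to evaluate $\psi$.

\begin{proposition}[Global convergence below the threshold]\label{prop:convergence}
Let $n\le2$ or $\kappa<\kappa_*$, and let $0\le\alpha^k\le1/(4KL)$. For every sequence of orders,
\begin{equation}\label{eq:rate}
\sum_{k<T}\alpha^k\|G(w^k)\|^2\le16KPc\,r_0+34(KLPc)^2\sum_{k<T}\alpha^k(\zeta^k)^2 .
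\end{equation}
If $\sum_k\alpha^k=\infty$ and $\sum_k\alpha^k(\zeta^k)^2<\infty$, then $\{w^k\}$ is bounded and $G(w^k)\to0$. If in addition $G$ has finitely many zeros, $\{w^k\}$ converges to one of them.
\end{proposition}
\begin{proof}
Summing \eqref{eq:decrease} gives
\[
\sum_{k<T}\alpha^k\|d^k\|^2\le8KPc\,r_0+16(KLPc)^2\sum_{k<T}\alpha^k(\zeta^k)^2 .
\]
Since $\|G(w^k)\|^2\le2\|d^k\|^2+2(LPc\,\zeta^k)^2$, we obtain \eqref{eq:rate}.

Under the summability condition, $\psi(w^k)$ is bounded above, so $\{w^k\}$ is bounded. With $g_k=\|G(w^k)\|$, Lipschitz continuity gives
\[
|g_{k+1}^2-g_k^2|\le2L\alpha^kg_k\|d^k\|+(L\alpha^k\|d^k\|)^2 .
\]
The right-hand side is summable by the two bounds above. Hence $g_k^2$ converges, and its limit is zero because $\sum_k\alpha^k=\infty$. Finally, $\|w^{k+1}-w^k\|\to0$, so the set of limit points is connected.
\end{proof}

For plain clipped RR, the choice $\alpha^k=\zeta^k=T^{-1/3}/(4KL)$ in \eqref{eq:rate} gives
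\[
\min_{k<T}\|G(w^k)\|^2\le\big(64K^2LPc\,r_0+3P^2c^2\big)\,T^{-2/3}.
\]

\section{Counterexample setup}
\label{sec:setup}

This section describes the losses used in both sharpness results. They are designed to attain the first inequality in \eqref{eq:extremal}, so that clipping cancels all the curvature along an $m$-dimensional slice.

Fix an integer $1\le m<\min\{n,D(\kappa)\}$. Write $w=(x,z,y)\in\R^m\times\R\times\R^{n-m-1}$, and call $\{z=0,\ y=0\}$ the \emph{slice}. Choose $1<\mu_-<\mu_+<\kappa$ with $D(\mu_+/\mu_-)>m$, and now set $\beta=(\mu_++\mu_-)/2$ and $\delta=(\mu_+-\mu_-)/2$. By \eqref{eq:D}, the equation
\begin{equation}\label{eq:b}
\beta b^2-\delta b+(m-1)\mu_-=0
\end{equation}
has positive discriminant. Let $b$ be its larger root, so that $0<b\le\delta/\beta<1$, and let $a=\sqrt{1-b^2}$.

Given $\chi:\R\to\R$ and $s:\R^m\to\R^m$, define for $j=1,\dots,m$
\begin{align*}
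Q_j(w)&=\frac{\mu_-}{2}\big(\|w\|^2-x_j^2-z^2\big)+\frac{\beta-\delta b}{2}x_j^2+\frac{\beta+\delta b}{2}z^2,\\
N_j(w)&=\delta a\,x_jz+\chi(z)s_j(x).
\end{align*}
For $R>0$, the $4m$ batch losses are
\begin{equation}\label{eq:family}
f_{j\sigma\sigma'}=Q_j+\sigma\sigma'N_j+R(\sigma ax_j+\sigma'bz),\qquad\sigma,\sigma'\in\{-1,1\}.
\end{equation}
Their sum is the quadratic $4\sum_jQ_j$, whatever $\chi$, $s$ and $R$ are. Their clipped field, on the other hand, depends on $s$.

\begin{lemma}[Limit field]\label{lem:limit}
Suppose that either $\chi(z)=\sin z$ and $s$ is smooth with sufficiently small $C^2$ norm, or $\chi(z)=z$ and $s$ is linear with sufficiently small norm. Then the losses \eqref{eq:family} satisfy Assumption \ref{ass} with $\mu_i=1$. As $R\to\infty$, their clipped field $G_R$ satisfies
\begin{equation}\label{eq:limit}
\frac{R}{4c}G_R\ \longrightarrow\
\Big(-ab\,\chi'(z)s(x),\ \ ma^2\beta z-ab\,\chi(z)\operatorname{div}s(x),\ \ m\mu_-y\Big)
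\end{equation}
in $C^1$ on compact sets, uniformly over such $s$.
\end{lemma}
\begin{proof}
In the variables $(x_j,z)$, the Hessian of $Q_j\pm\delta a\,x_jz$ is
\[
\beta I+\delta\begin{pmatrix}-b&\pm a\\ \pm a&b\end{pmatrix},
\]
whose eigenvalues are $\mu_-$ and $\mu_+$. In the other variables it is $\mu_-I$. The Hessian of $\chi(z)s_j(x)$ is uniformly small, so all eigenvalues remain in $(1,\kappa)$.

Write $\nabla f_{j\sigma\sigma'}=Ru+q$, where $u=\sigma ae_j+\sigma'be_z$ is a unit vector and $q=\nabla Q_j+\sigma\sigma'\nabla N_j$. On a given compact set, every batch is clipped once $R$ is large. The vectors $u$ sum to zero, so
\begin{equation}\label{eq:Gamma}
\frac Rc\,G_R=\sum_{j,\sigma,\sigma'}\Gamma(1/R,u,q),\qquad
\Gamma(\theta,u,q)=\frac1\theta\Big(\frac{u+\theta q}{\|u+\theta q\|}-u\Big).
\end{equation}
The function $\Gamma$ extends smoothly to $\theta=0$, with value $(I-uu^T)q$. This gives the uniform $C^1$ convergence. The average of $(I-uu^T)q$ over the four sign pairs is
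\[
(I-a^2e_je_j^T-b^2e_ze_z^T)\nabla Q_j-ab\,\big(e_j\,\partial_zN_j+e_z\,\partial_{x_j}N_j\big).
\]
Now sum over $j$. The coefficient of $x$ in the first block is
\[
(m-1)\mu_-+b^2(\beta-\delta b)-\delta a^2b=(m-1)\mu_-+\beta b^2-\delta b,
\]
which vanishes by \eqref{eq:b}. The coefficient of $z$ in the second block is $m\big(a^2(\beta+\delta b)-\delta a^2b\big)=ma^2\beta$. The remaining terms are those displayed in \eqref{eq:limit}.
\end{proof}

\section{Dynamics above the threshold}
\label{sec:beyond}

We first show that the results of Section \ref{sec:main} fail as soon as $n\ge3$ and $\kappa>\kappa_*$. The batches are strongly convex quadratics, hence least-squares losses up to additive constants.

\begin{proposition}[Cycling on least squares]\label{prop:cycle}
Let $n\ge3$, $\kappa>\kappa_*$ and $c>0$. There are quadratic losses satisfying Assumption \ref{ass}, a compact set $\mathcal T$ with nonempty interior, and $\bar\zeta>0$, with the following properties. If $w^0\in\mathcal T$ and $0\le\alpha^k,\zeta^k\le\bar\zeta$, then for every sequence of orders:
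\begin{itemize}
\item[a)] the iterates stay in $\mathcal T$, and $\|G(w^k)\|$ and $\|d^k\|$ exceed a positive constant that depends only on the instance;
\item[b)] if $\sum_k\alpha^k=\infty$, the first two coordinates of $w^k$ go around a fixed annulus infinitely many times.
\end{itemize}
No merit function exists. All of this persists under small perturbations of the coefficients of the quadratics.
\end{proposition}
\begin{proof}
Replacing $f_i(w)$ by $t^2f_i(w/t)$ and $c$ by $tc$ only rescales the iterates, so we may take $c=1/2$. We use Section \ref{sec:setup} with $m=2$, which is allowed because $D(\kappa)>2$.

\emph{The losses.} Let $x^\perp=(-x_2,x_1)$, and let $\nu\in(0,1)$ be chosen below. Take
\[
\chi(z)=z,\qquad s(x)=\epsilon\big((3+\nu)x+x^\perp\big).
\]
Here $\epsilon>0$ is so small that, for every such $\nu$, Lemma \ref{lem:limit} applies and $2a^2\beta>ab\operatorname{div}s$. Repeat each of the eight losses \eqref{eq:family} exactly $\lfloor R/(4ab\epsilon)\rfloor$ times.

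Add six losses $\frac12\|w-v_l\|^2$, where the $v_l$ are the sixth roots of unity in the slice. They are all clipped on $\{\|w\|<1/2\}$, where they contribute $c\nabla\Phi$ with $\Phi(w)=\sum_l\|w-v_l\|$. By \eqref{eq:limit}, as $R\to\infty$, uniformly on this ball,
\[
G/c\ \longrightarrow\ F:=\nabla\Phi+\big(-(3+\nu)x-x^\perp,\ \lambda_1z,\ \lambda_2y\big),\qquad\lambda_1,\lambda_2>0 .
\]

\emph{The trapping region.} Identify $x$ with a complex number of modulus $r$. On the slice, $|x-v_l|=(1-x\bar v_l)^{1/2}(1-\bar xv_l)^{1/2}$. Summing over $l$ removes every monomial $x^i\bar x^j$ for which $6$ does not divide $i-j$. Hence
\[
\Phi=6\big(1+\tfrac14r^2+\tfrac1{64}r^4\big)+\text{terms of degree at least }6 .
\]
The first block $F_x$ of $F$ therefore satisfies, on the slice,
\[
x^TF_x=\tfrac38r^4-\nu r^2+O(r^6),\qquad (x^\perp)^TF_x=-r^2+O(r^6).
\]
The first quantity is $-\frac58\nu^2+O(\nu^3)$ at $r^2=\nu$, and $2\nu^2+O(\nu^3)$ at $r^2=4\nu$. Off the slice we have $(0,z,y)^TF>0$, since all the $v_l$ lie in the slice.

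Fix $\nu$ small, then $\eta>0$ small, and let
\[
\mathcal T=\big\{\nu\le\|x\|^2\le4\nu,\ \|(z,y)\|^2\le\eta\big\}.
\]
By continuity, $-F$ points strictly inward across each of the three faces of $\mathcal T$. It also strictly increases the polar angle of $x$ throughout $\mathcal T$. These are strict inequalities on compact sets. They therefore hold for $-G$ at some large $R$, which we now fix, and they survive small perturbations of the losses.

\emph{The iterates.} By Proposition \ref{prop:direction}, the epoch direction satisfies the same inequalities with a uniform margin when $\bar\zeta$ is small. Each inward inequality holds on a fixed collar of its face. One step changes $\|x\|^2$, $\|(z,y)\|^2$ and the angle by $\alpha^k$ times their derivative along $d^k$, up to $O((\alpha^k)^2)$.

For small $\bar\zeta$, a point in the collar of a face thus moves away from that face, and a point outside the collar cannot reach it. Moreover, the angle grows by at least a constant times $\alpha^k$. This proves a) and b).

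Finally, suppose that \eqref{eq:merit} holds for some $\psi$. Run the iteration from $\mathcal T$ with a small constant $\alpha^k=\zeta^k>0$. By a), we have $\|d^k\|>\tau\zeta^k$ for all $k$, so $\psi(w^k)\to-\infty$. This is impossible on the compact set $\mathcal T$.
\end{proof}

Cycles are only the first of the possible behaviors. Let $B$ be the closed unit ball of $\R^m$. We say that the losses \emph{reproduce} a smooth vector field $V$ on $\R^m$ if there are a $C^1$ embedding $\iota:B\to\R^n$ and a constant $\rho>0$ such that
\[
-G(\iota(x))=\rho\,\iota'(x)V(x)\qquad\text{for all }x\in B .
\]
In that case, Proposition \ref{prop:direction} and Gr\"onwall's lemma show that clipped RR with learning rate $\zeta$ follows the image of any finite orbit segment of $V$ in $B$, with error $O(\zeta)$.

\begin{proposition}[Exact range of universality]\label{prop:universal}
Fix $n$, $\kappa$, $c$ and $m\ge1$. Every smooth vector field on $\R^m$ is reproduced by some losses satisfying Assumption \ref{ass} if and only if
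\[
m<\min\{n,D(\kappa)\}.
\]
In that case $4m$ smooth batches suffice, with $\iota(x)=(x,0,0)$. Their sum is a quadratic that does not depend on $V$, and near $\iota(B)$ the flow contracts exponentially toward the slice.
\end{proposition}
\begin{proof}
\emph{Sufficiency.} Use the losses \eqref{eq:family} with $\chi=\sin$. On the slice,
\[
\nabla f_{j\sigma\sigma'}=\Big(\nabla_xQ_j+R\sigma ae_j,\ \ \sigma'\big(Rb+\sigma(\delta ax_j+s_j(x))\big),\ \ 0\Big).
\]
Changing $\sigma'$ only reverses the $z$-component, so $G_R$ is tangent to the slice. These gradients involve the value of $s$ but none of its derivatives. By \eqref{eq:Gamma} and \eqref{eq:limit},
\[
\frac R{4c}G_R(x,0,0)=\big(\Theta(1/R,x,s(x)),0,0\big),
\]
where $\Theta(\theta,x,s)$ is smooth near $\theta=0$ and $\Theta(0,x,s)=-ab\,s$.

Fix $\epsilon>0$. By the implicit function theorem and compactness, for large $R$ the equation
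\[
\Theta(1/R,x,s_R(x))=-ab\,\epsilon V(x)
\]
has a smooth solution on $2B$, and $s_R\to\epsilon V$ in $C^2(2B)$. Let $s$ be $s_R$ times a fixed smooth cutoff that equals one near $B$ and is supported inside $2B$. If $\epsilon$ is small and then $R$ is large, Lemma \ref{lem:limit} applies. The losses reproduce $V$ with $\rho=4abc\epsilon/R$, and their sum is $4\sum_jQ_j$.

The $(z,y)$-component of $G_R$ vanishes on the slice. By \eqref{eq:limit}, its derivative in $(z,y)$, multiplied by $R/(4c)$, is close to the positive definite matrix $\operatorname{diag}(ma^2\beta,m\mu_-I)$. This gives the contraction.

\emph{Necessity.} There is no embedding if $m>n$. In the remaining cases, $m=n$ or $m\ge D(\kappa)$, Lemma \ref{lem:jacobian} gives $\tr_EJ\ge0$ for all $m$-dimensional $E$. The mollified fields $G^N$ inherit this inequality. By \eqref{eq:liouville}, composition with their flows $\varphi^N_t$ does not increase
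\[
\vol(u)=\int_B\|\partial_1u\wedge\dots\wedge\partial_mu\|\,dx .
\]
Suppose that $V(x)=x$ is reproduced, and put $u(x)=\iota(x/2)$ and $t=(\log2)/\rho$. Then $\varphi_t\circ u=\iota$. The maps $\varphi_t^N\circ u$ converge uniformly to $\iota$, with bounded Lipschitz constants. Their Jacobian minors therefore converge weakly, and so $\vol(\iota)\le\vol(u)$. This is false, because $\vol(u)$ is the volume of $\iota(B/2)$.
\end{proof}

Two cases illustrate the statement. For $m=1$, it shows that $G$ can have arbitrarily many isolated zeros for every $\kappa>1$ and $n\ge2$. Thus $G$ need not be monotone even below $\kappa_*$. For $m=3$, twelve batches in four variables reproduce the Lorenz system, rescaled into $B$, as soon as $\kappa>9+4\sqrt6\approx18.8$. Unlike the chaos caused by large steps \cite{liang}, this behavior belongs to the limit of vanishing learning rate.

The same constant also limits fractal behavior. Let $t_m$ be the sum of the $m$ smallest eigenvalues of $(J+J^T)/2$, which is the minimum of $\tr_EJ$ over $m$-dimensional $E$. We use the theorem of Douady and Oesterl\'e \cite{douady} in its form for flows \cite{smith}. It states that if $G$ is $C^1$ near a compact set $\mathcal A$ with $\varphi_t(\mathcal A)=\mathcal A$ for all $t$, and if $(1-\theta)t_m+\theta t_{m+1}>0$ on $\mathcal A$ for some $1\le m<n$ and $\theta\in[0,1]$, then $\mathcal A$ has Hausdorff dimension at most $m+\theta$.

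\begin{proposition}[Dimension of invariant sets]\label{prop:dimension}
Let the losses be $C^2$, and let $\mathcal A$ be a compact invariant set on which no batch gradient has norm exactly $c$. Then the Hausdorff dimension of $\mathcal A$ is at most $D(\kappa)$, whatever $n$ and $P$ are.
\end{proposition}
\begin{proof}
There is nothing to prove if $D\ge n$. Otherwise, $G$ is $C^1$ near $\mathcal A$, so Lemma \ref{lem:jacobian} holds at every point of $\mathcal A$ by continuity. It gives $(1-\theta)t_m+\theta t_{m+1}\ge(m+\theta-D)\lambda$, which is positive whenever $m+\theta>D$.
\end{proof}

Taking $V=0$ in Proposition \ref{prop:universal} shows that every integer dimension below $\min\{n,D(\kappa)\}$ is attained.

\section{Conclusions and future works}

On strongly convex batches, clipped reshuffling is a descent method for a hidden objective when $n\le2$ or $\kappa<5+4\sqrt2$. When $n\ge3$ and $\kappa>5+4\sqrt2$, no choice of objective can supply the sufficient decrease condition of a controlled algorithm in general, even for least squares.

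We have not settled the single value $\kappa=\kappa_*$ for $n\ge3$, nor convergence to one point when the clipped field has infinitely many zeros. It would also be useful to know the smallest number of batches that permits cycling, and whether chaos can occur when $2<D(\kappa)\le3$.

\end{document}
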